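# The Exact Time-Uniform Error Exponent of Misspecified Bootstrap Filters for Stochastic Volatility, and of Their Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

The particle swarm filter averages particle filters whose parameters are drawn from a prior, so nearly all of its filters are misspecified. This paper finds the cost of that misspecification in the Gaussian stochastic volatility model, for bootstrap filters with $N$ particles, positive autoregression and a compact parameter set. Let $\tau^2$ be the stationary variance of the log-volatility assumed by a filter. Let the log-volatility of the data be a stationary Gaussian process with bounded spectral density and variance $\tau_*^2$. For variance and log-variance forecasts, the mean square error over data and particles, maximized over all times, is $N^{-\min(1,\tau^2/\tau_*^2)+o(1)}$. The true parameter lies on the boundary between the two regimes, and there the error is $O(1/N)$ for Lipschitz functionals. If some parameter in the prior's support has $\tau\le\tau_*$, the swarm's variance forecast inherits the worst exponent in that support, however many filters are averaged. For well-specified data, likelihood weights restore the exponent one in time average. For returns with power-law tails, no polynomial rate holds.

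## 1. Introduction

### 1.1 Overview

A forecaster who does not know the parameters of a state-space model can run one particle filter for each of many parameter values and average the results. Brown (2020) draws these values once, weights them by the prior, and calls the method the *particle swarm filter*. His limit theorems concern a fixed time and a fixed data record. The method is meant to run indefinitely, and his simulation of a stochastic volatility model suggests that its variability stays bounded.

Almost every filter in a swarm has the wrong parameter. Such a filter is occasionally shown a return that its own model considers nearly impossible. The error a forecaster incurs in the long run is an average over the data, and it includes these episodes. We determine its order.

Throughout, the filters use Brown's stochastic volatility model, with positive autoregression and a compact parameter set. They use the bootstrap proposal unless stated otherwise.

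1. **One filter.** Suppose the log-volatility of the data is stationary and Gaussian with bounded spectral density. Put $\gamma=\tau^2/\tau_*^2$. The time-uniform mean square error of the variance and log-variance forecasts is $N^{-\min(1,\gamma)+o(1)}$. It is $O(1/N)$ if $\gamma>1$, and also for Lipschitz functionals at the true parameter (Theorem 1).
2. **Heavy tails.** If returns have a power-law tail, the error is at least $e^{-C\sqrt{\log N}}$. For Student-$t$ returns and the log-variance forecast, the locally optimal proposal does not remove this bound (Theorem 2).
3. **The swarm.** For the data in item 1, let $\gamma_0$ be the smallest $\gamma$ in the prior's support, and suppose $\gamma_0\le1$. The swarm's variance forecast has exponent $\gamma_0$, and adding filters cannot improve it (Theorem 3). In Brown's example, with the scale parameter kept away from zero, $\gamma_0=0.0573$.
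4. **A repair.** Suppose the model is correct and the prior charges neighbourhoods of the truth as a positive density would. Then a likelihood-weighted swarm of $N_\theta$ filters approximates the exact posterior predictive density, with long-run average squared Hellinger error $O(N^{-1+\varepsilon}+N_\theta^{-2/3})$ (Theorem 4).

The exponent has a simple source. The particles reach a height of about $\tau\sqrt{2\log N}$. A return whose log-square exceeds this height leaves all of them behind, and this has probability about $N^{-\gamma}$. Most of the work is to show that nothing worse happens over an infinite horizon.

### 1.2 Related Work

Time-uniform bounds begin with Del Moral and Guionnet (2001), under a mixing condition that excludes the present model. For noncompact models, van Handel (2009) proved time-average consistency, without a rate and under correct specification. Whiteley (2013) bounded asymptotic variances under drift conditions. Douc, Moulines and Olsson (2014) proved that the asymptotic variance is tight for stationary, possibly misspecified data. Theirs is the closest result. Tightness does not control the average over the data, and Theorem 1 shows that this average can have a different order.

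Finite-sample, time-uniform bounds under Lyapunov conditions appear in Caffarel, Del Moral and de Montella (2024) and in the preprint arXiv:2612.36283. They concern a given sequence of potential functions. Gerber (2025) studies a different failure, in which the supremum over time is taken inside the probability. The sensitivity of particle filters to outliers is well known (Pitt and Shephard, 1999), and the sample size needed for one importance sampling step is studied by Agapiou et al. (2017) and Chatterjee and Diaconis (2018). We know of no published work that identifies the exponent found here.

Several tools are borrowed. The martingale decomposition is from Del Moral (2004). Contraction of log-concave filters is studied by Whiteley (2021). Monotonicity of selection is used to confine particles by van Handel (2009) and Caffarel et al. (2024). Likelihood weighting of independent filters is the idea of $\mathrm{IS}^2$ (Tran et al., 2013), and we analyse it with the mixture bound of Barron (1987).

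Section 2 defines the model and algorithms, and Section 3 gives the results. Section 4 applies them to Brown's experiment. Proofs for single filters are in the Appendix.

## 2. Definitions and Algorithms

### 2.1 General Notation

Write $\mu(f)=\int f\,d\mu$, $\mu(f;S)=\mu(f1_S)$ and $\Psi_G(\mu)(f)=\mu(Gf)/\mu(G)$. Each filter has $N\ge2$ particles, and
$$s=\sqrt{2\log N}.$$
The symbols $\mathbb E_y$ and $\mathbb P_y$ condition on the data, while $\mathbb E$ and $\mathbb P$ also average over the data.

Positive constants $C,c$ may change from line to line. They may depend on the parameter set, the law of the data, the bounds on test functions, and fixed auxiliary numbers such as $\varepsilon$. They do not depend on $t$, $N$ or $N_\theta$, nor on $\theta$ unless indicated.

### 2.2 The State-Space Model

For $\theta=(\varphi,\beta,\sigma)$, put $\tau^2=\sigma^2/(1-\varphi^2)$. The state is a stationary Markov chain with law $\nu=\mathcal N(0,\tau^2)$ and kernel $M(x,\cdot)=\mathcal N(\varphi x,\sigma^2)$. Given the state $x_t$, the return is $y_t\sim\mathcal N(0,\beta^2e^{x_t})$. Up to a factor free of $x$, the likelihood is
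$$g_t(x)=\exp\{-x/2-e^{z_t-x}/2\},\qquad z_t=\log(y_t^2/\beta^2).$$
It increases up to $z_t$ and then decreases. The data need not follow this model.

### 2.3 Quantities of Interest

The predictors and filters are $\eta_1=\nu$, $\hat\eta_t=\Psi_{g_t}(\eta_t)$ and $\eta_{t+1}=\hat\eta_tM$. The forecasts of $y_{t+1}^2$ and $\log y_{t+1}^2$ are the integrals under $\hat\eta_t$ of
$$f^{\rm var}_\theta(x)=\beta^2e^{\varphi x+\sigma^2/2},\qquad f^{\log}_\theta(x)=\varphi x+\log\beta^2+\text{const}.$$

### 2.4 Particle Filters

Set $\mu_1=\nu$. At time $t$, the bootstrap filter draws $X_t^1,\dots,X_t^N$ conditionally independently from $\mu_t$, and sets
$$\eta_t^N=\frac1N\sum_i\delta_{X_t^i},\qquad \hat\eta_t^N=\Psi_{g_t}(\eta_t^N),\qquad \mu_{t+1}=\hat\eta^N_tM .$$
Its error is $\Delta_t=\hat\eta_t^N(f)-\hat\eta_t(f)$.

The *locally optimal* filter instead moves a resampled particle $x$ according to $\Psi_{g_t}(M(x,\cdot))$ and gives it weight $Mg_t(x)$. It appears only in Theorem 2(c).

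### 2.5 Averaging Particle Filters

Let $\pi$ be the prior. The swarm draws $\theta^1,\dots,\theta^{N_\theta}$ independently from a law $\rho$ and runs an independent filter for each. Its output and target are
$$\hat F_t=\frac1{N_\theta}\sum_i\frac{d\pi}{d\rho}(\theta^i)\,\hat\eta^N_{\theta^i,t}(f_{\theta^i}),\qquad F_t=\int\hat\eta_{\theta,t}(f_\theta)\,\pi(d\theta).$$

For the *likelihood-weighted* swarm, take $\rho=\pi$. Let $\hat p^{\,i}_t$ be the density $\int\mathcal N(\cdot\,;0,(\beta^i)^2e^x)\,\eta^N_{\theta^i,t}(dx)$. The forecast density $\hat p_t$ is the mixture of the $\hat p_t^{\,i}$ with weights proportional to $\prod_{k<t}\hat p_k^{\,i}(y_k)$. Its target is the posterior predictive density $p_t$ of $y_t$ given $y_{1:t-1}$.

## 3. Theoretical Results

### 3.1 Assumptions and Definitions

**Assumption 1.** The support $\Theta$ of $\pi$ is a compact subset of $(0,1)\times(0,\infty)^2$. Also $\pi\ll\rho$, and $d\pi/d\rho$ is bounded.

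**Assumption 2.** For some $c_0,C_0>0$ and every interval $I$ of times, $\mathbb E\prod_{k\in I}\max(1,|y_k|)^{c_0}\le C_0^{|I|}$.

**Assumption 3.** The data are $y_t=e^{\xi_t/2}v_t$. Here $\xi$ is a stationary Gaussian process with bounded spectral density and variance $\tau_*^2>0$, and the $v_t$ are independent standard normals, independent of $\xi$.

Assumption 3 covers the model of Section 2.2 and its multifactor versions. It implies Assumption 2, because each of the $2^{|I|}$ sums $\sum_{k\in I}\pm\xi_k$ has mean and variance $O(|I|)$. The same argument works for Student-$t$ variables $v_t$.

Call $f\in C^1(\mathbb R)$ *admissible* if $|f|+|f'|\le Ae^{A|x|}$ for some $A$. Call it *Lipschitz* if moreover $f'$ is bounded. Call an admissible $f$ *rising* if it is convex, nondecreasing and nonconstant. Both forecast functions are rising, and $f^{\log}_\theta$ is Lipschitz.

**The envelope.** Fix $q<1$ with $q\ge2\varphi/(1+\varphi^2)$ and $q^2>(1+\varphi)/2$ on $\Theta$. For a fixed horizon $t$ and $k\le t$, put
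$$u_k=(\log y_k^2)^++1+\max_\Theta|\log\beta^2|,\qquad U_k=\max_{1\le j\le t}q^{|j-k|}u_j .$$
Then $U_k\ge u_k\ge\max(1,z_k)$ and $U_{k\pm1}\le U_k/q$.

Under Assumption 3, $\mathbb Ee^{au_k^2}<\infty$ for $0<a<1/(2\tau_*^2)$. By convexity $e^{aU_k^2}\le1+\sum_jq^{2|j-k|}e^{au_j^2}$, so
$$\sup_{k\le t}\mathbb E\,e^{aU_k^2}\le C_a\qquad\text{for }a<1/(2\tau_*^2).\tag{1}$$

**Good records.** Let $L=\lceil L_0\log N\rceil$ and $J=\{\max(1,t-2L),\dots,t\}$. Put $\bar U=\max_{k\in J}U_k$, and let $\bar U_-$ be the same maximum over $k<t$ (zero if $t=1$). A record is *good* if $t\le2L$ or
$$\sum_{k=t-2L}^{t-L-1}U_k\le BL/2 .$$

A sum of $n$ consecutive $U_k$ is at most a constant times a convex combination of sums of at most $n$ consecutive $u_k$. Under Assumption 2, Jensen's inequality therefore bounds a small exponential moment of it by $C^n$. Hence $\mathbb Ee^{cU_k}\le C$, and we can fix $B$, independently of $L_0$, so that
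$$\mathbb P(\text{the record is not good})\le e^{-L}.\tag{2}$$
The constant $L_0\ge8$ is then taken large.

**Weights.** For $l\le j\le t$, let $h_{l,j}(x)$ be the expectation of $\prod_{i=l}^jg_i(X_i)$ for the chain $M$ started from $X_l=x$. Put
$$w_{l,j}=h_{l,j}/\eta_l(h_{l,j}),\qquad \chi_{l,j}(\lambda)=\eta_l\big(w_{l,j}^2e^{\lambda|x|}\big).$$

**One selection step.** If $\eta^N$ is the empirical measure of $N$ independent draws from $\mu$, and $G>0$, then
$$\mathbb E\,\Psi_G(\eta^N)(F)=\mu\big(F\,G\,\psi(G)\big),\qquad \psi(v)=\mathbb E\frac N{v+\sum_{i=2}^NG(X^i)}.\tag{3}$$
Here $\psi$ decreases, $v\psi(v)$ increases, and $\mu(G\psi(G))=1$. We often use Chebyshev's association inequality: two functions that are monotone in opposite directions have nonpositive covariance.

### 3.2 Bounds for a Fixed Record

**Proposition 1.** *Let Assumption 1 hold and let $f$ be admissible. Put $\Lambda=e^{C(s+U_t)}$, or $\Lambda=C(s+U_t)^2$ if $f$ is Lipschitz. Put $\mathcal L_t=\log\{\eta_t(g_t)/\eta_t^N(g_t)\}$.*

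*For every record, $\mathbb E_y\Delta_t^2\le\Lambda$ and $\mathbb E_y\mathcal L_t\le e^{C(s+U_t)}$. For good records, the following hold.*

*(i) $\mathbb E_y\Delta_t^2\le CV/N+\Lambda(p+N^{-4})$, where*
$$V=\sum_{l\in J}\varphi^{2(t-l)}e^{2\lambda(U_l+U_t)}\chi_{l,t}(2\lambda),\qquad p=C\min\Big\{\frac1N\sum_{l\le j\text{ in }J}\chi_{l,j}(0),\ \frac{L^5e^{C\bar U^2}}{N^2}\Big\}.$$
*The constant $\lambda>0$ depends on $f$. It can be taken arbitrarily small if $f$ is Lipschitz.*

*(ii) Both $\mathbb E_y\Delta_t^2$ and $\mathbb E_y\mathcal L_t$ are at most $e^{C(s+\bar U)}\min\{1,N^{-1}e^{\bar U^2/(2\tau^2)}\}$.*

*(iii) $\mathbb E_y\{\Psi_{g_t}(\mu_t)(f)-\hat\eta_t(f)\}^2\le e^{C(s+\bar U)}N^{-1}e^{\bar U_-^2/(2\tau^2)}$.*

The next lemma describes one large return after a quiet spell.

**Lemma 1.** *Let Assumptions 1 and 3 hold, and fix $\zeta>0$ and $\delta\in(0,1)$. For all large $N$ and every $t$, there is a data event $\mathcal E$ with $\mathbb P(\mathcal E)\ge N^{-\zeta^2/\tau_*^2}e^{-Cs}$ on which the following hold for all $\theta\in\Theta$.*

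*(i) $|z_t-\zeta s|\le C$, $\bar U\le\zeta s+C$ and $\bar U_-\le q\zeta s+C$.*

*(ii) $\mathbb P_y(\max_iX_k^i>(1+\delta)\tau s)\le N^{-\delta}$ for $k\in\{t-1,t\}$, $k\ge1$.*

*(iii) If $(1+2\delta)\tau\le\zeta$, then $\mathbb E_y\Delta_t\le-1$. Here $f$ is a fixed rising function or either forecast function.*

### 3.3 The Exponent of a Single Filter

**Theorem 1.** *Let Assumptions 1 and 3 hold. Let $f$ be admissible, $\gamma=\tau^2/\tau_*^2$ and $\varepsilon>0$.*

*(a) $\sup_t\mathbb E\Delta_t^2\le CN^{-\min(1,\gamma)+\varepsilon}$, and the same bound holds for $\sup_t\mathbb E\mathcal L_t$. If $\gamma>1$, then $\sup_t\mathbb E\Delta_t^2\le C_\theta/N$.*

*(b) If $f$ is rising, then $\inf_t\mathbb E\Delta_t^2\ge N^{-\gamma-\varepsilon}$ for all large $N$.*

*(c) If the data follow the model with parameter $\theta$ and $f$ is Lipschitz, then $\sup_t\mathbb E\Delta_t^2\le C/N$.*

*In particular, for rising $f$,*
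$$\sup_{t\ge1}\mathbb E\Delta_t^2=N^{-\min(1,\gamma)+o(1)}.$$

Any underestimate of the stationary variance therefore loses the Monte Carlo rate. The exponent does not depend on $\beta$ or on the autocorrelations of the data.

### 3.4 Power-Law Returns

**Theorem 2.** *Let Assumption 1 hold.*

*(a) Suppose $\mathbb P(|y_t|>x)\ge cx^{-d}$ for all $x\ge1$, with $c,d>0$. If $f$ is rising, then $\mathbb E\Delta_t^2\ge e^{-C\sqrt{\log N}}$ for all large $N$. The same bound holds for $\mathbb E(\hat F_t-F_t)^2$, for either forecast function and every $N_\theta$.*

*(b) Under Assumption 2, if $f$ is Lipschitz, then $\sup_t\mathbb E\Delta_t^2\le Ce^{-c\sqrt{\log N}}$.*

*(c) Suppose the data are as in Assumption 3, but with Student-$t$ variables $v_t$. For $f^{\log}_\theta$ and $t\ge2$, the lower bounds in (a) also hold for the locally optimal filter.*

### 3.5 The Exponent of the Particle Swarm Filter

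Put $\tau_0=\min_\Theta\tau$ and $\gamma_0=\tau_0^2/\tau_*^2$. If the data follow the model with a parameter in $\Theta$, then $\gamma_0\le1$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $\gamma_0\le1$. Take $f_\theta=f_\theta^{\rm var}$ and $\varepsilon>0$. There is an $N_0$ such that, for all $N\ge N_0$, $N_\theta\ge1$ and $t\ge1$,*
$$N^{-\gamma_0-\varepsilon}\le\mathbb E(\hat F_t-F_t)^2\le C\big(N^{-\gamma_0+\varepsilon}+N_\theta^{-1}\big).$$

*Proof.* Add and subtract the swarm built from exact filters. This bounds the mean square error by
$$C\int\big\{\mathbb E\Delta_{\theta,t}^2+N_\theta^{-1}\mathbb E\,\hat\eta_{\theta,t}(f_\theta)^2\big\}\,\pi(d\theta).$$
The upper bound follows from Theorem 1(a), (A.2) and (1).

For the lower bound, note that $\mathbb E_y\hat F_t-F_t=\int\mathbb E_y\Delta_{\theta,t}\,\pi(d\theta)$. We must show that the biases of different filters do not cancel.

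Choose $\zeta>\tau_0$ with $q\zeta<\tau_0$ and $\zeta^2/\tau_*^2<\min(2,\gamma_0+\varepsilon)$. Choose $\delta$ with $(1+2\delta)\tau_0<\zeta$ and $(1+\delta)^2\max_\Theta\varphi<1$. Work on the good records in the event $\mathcal E$ of Lemma 1. By (2), they have probability at least $N^{-\gamma_0-\varepsilon}e^{s}$ for large $N$.

The parameters with $(1+2\delta)\tau\le\zeta$ have positive prior mass, and their bias is at most $-1$. It suffices to show that every bias is at most $o(1)$, uniformly in $\theta$ and $t$. If $\tau\ge(1+\delta)\zeta$, this follows from Proposition 1(ii) and Lemma 1(i).

Now let $\tau<(1+\delta)\zeta$, and drop the time index from $g$, $z$ and $\mu$. Since $q\zeta<\tau_0$, Proposition 1(iii) gives $\mathbb E_y\Psi_g(\mu)(f)=\hat\eta_t(f)+o(1)$.

On $\{x\le z\}$, the function $f$ increases and $\psi(g)$ decreases. Association under $\Psi_g(\mu)$ conditioned on this set gives
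$$\mu(fg\psi(g);x\le z)\le\Psi_g(\mu)(f\mid x\le z)\le\Psi_g(\mu)(f).$$

By Lemma 1(ii), outside an event of probability $N^{-\delta}$, every Gaussian component of $\mu$ has mean at most $z-cs$. This includes the single component $\nu$ when $t=1$. The log-density of each component then has slope at most $-cs$ on $[z-A_1,\infty)$, for any fixed $A_1$ and large $N$. As $f(x)\le Ce^x$ for $x>0$, a large $A_1$ gives
$$\mu(f;x>z)\le e^{-s}\mu([z-A_1,z]).$$

The function $g$ is maximal at $z$ and varies by a bounded factor on $[z-A_1,z]$. By the monotonicity properties in (3),
$$\sup g\psi(g)\le C\min_{[z-A_1,z]}g\psi(g)\le C/\mu([z-A_1,z]).$$
Hence $\mu(fg\psi(g);x>z)\le Ce^{-s}$. The exceptional event contributes $o(1)$ by (A.3). So (3) gives $\mathbb E_y\Delta_t\le o(1)$. ∎

### 3.6 Likelihood Weights

The exponent in Theorem 1 tends to one as $\theta$ approaches the truth. A swarm that learns its weights can exploit this. Write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

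**Theorem 4.** *Let Assumption 1 hold, and let the data follow the model with parameter $\theta_*\in\Theta$. Suppose $\pi(|\theta-\theta_*|\le r)\ge cr^3$ for $r\le1$. Then, for $\varepsilon>0$ and $T\ge2$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathsf H^2(p_t,\hat p_t)\le C\Big(N^{-1+\varepsilon}+N_\theta^{-2/3}+\frac{\log(TN_\theta)}T\Big).$$

*Proof.* Let $p_t^*$ be the predictive density under $\theta_*$, and let $P_\theta$ be the law of $y_{1:T}$. Then
$$\mathsf H^2(p_t,\hat p_t)\le2\,\mathrm{KL}(p_t^*\|p_t)+2\,\mathrm{KL}(p_t^*\|\hat p_t).$$

Comparing the joint laws of states and returns gives $\mathrm{KL}(P_{\theta_*}\|P_\theta)\le CT|\theta-\theta_*|^2$. Restrict the prior to the ball of radius $T^{-1/2}$ and apply Jensen's inequality. This gives $\sum_t\mathbb E\,\mathrm{KL}(p^*_t\|p_t)\le C\log T$.

Let $\theta^I$ be the draw nearest to $\theta_*$. The product $\prod_t\hat p_t(y_t)$ telescopes to $N_\theta^{-1}\sum_i\prod_t\hat p_t^{\,i}(y_t)$. Also, $y_t$ has conditional density $p_t^*$ given everything used to form $\hat p_t$. Hence
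$$\sum_t\mathbb E\,\mathrm{KL}(p_t^*\|\hat p_t)\le\log N_\theta+CT\,\mathbb E|\theta^I-\theta_*|^2+\sum_t\mathbb E\mathcal L_{\theta^I,t}.$$
The prior condition gives $\mathbb E|\theta^I-\theta_*|^2\le CN_\theta^{-2/3}$. It also gives $\gamma(\theta^I)\ge1-\varepsilon/2$ outside an event of probability $e^{-cN_\theta}$. By Theorem 1(a), $\mathbb E\mathcal L_{\theta^I,t}\le C(N^{-1+\varepsilon}+e^{-cN_\theta})$. ∎

## 4. The Experiment of Brown (2020)

Brown simulates data with $(\varphi,\beta,\sigma)=(0.91,0.5,1)$. His prior is uniform, with $\varphi\in[0.5,0.99]$, $\beta\in[0,1]$ and $\sigma\in[0.5,2]$. To meet Assumption 1, restrict $\beta$ to $[\beta_0,1]$ for any fixed $\beta_0\in(0,1/2)$, and use bootstrap filters. Then
$$\tau_0^2=\tfrac13,\qquad\tau_*^2=\frac1{1-0.91^2},\qquad\gamma_0=0.0573 .$$

Theorem 3 confirms that the variance forecast has bounded mean square error over all times. It also shows that a root mean square error of $\epsilon$ needs about $\epsilon^{-2/\gamma_0}\approx\epsilon^{-35}$ particles per filter, however many filters are used. Replicating the algorithm on one record, as Brown does, cannot reveal this, because the error in the lower bound is a bias.

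These statements are asymptotic. The proofs discard factors of order $e^{Cs}$, which can matter at practical values of $N$. We report no new simulations.

## 5. Conclusion

For bootstrap filters in the stochastic volatility model, with Gaussian log-volatility in the data, one variance ratio determines the long-run error exponent. A correctly specified filter lies exactly at the threshold for the Monte Carlo rate. Prior averaging keeps the exponent of the least dispersed model in the prior's support, while likelihood weighting recovers the exponent one in time average.

We have not treated $\varphi\le0$, priors that reach $\beta=0$ or $\sigma=0$, or multivariate states. The exact exponent for other proposals also remains open.

## Appendix

### A.1 The Exact Filter

Write $\partial H=H'/H$ and $\kappa=1/\{2(1-\varphi)\}$. Put
$$Q_{k,l}F(x)=E\Big[F(X_l)\prod_{i=k}^{l-1}g_i(X_i)\ \Big|\ X_k=x\Big],$$
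so that $h_{l,j}=Q_{l,j}g_j$. By reversibility, $\eta_k\propto a_k\nu$, where $a_1=1$ and $a_{k+1}=M(g_ka_k)$.

We use the following *mode bound*. Suppose a density has log-second-derivative at most $-v^{-2}$. Its ratio to the $\mathcal N(\text{mode},v^2)$ density decreases away from the mode. So the distance to the mode is stochastically at most $v|Z|$, with $Z$ standard normal.

**Lemma A.1.** *Each $H\in\{a_k,h_{k,j}\}$ is log-concave, with $\partial H\ge-\kappa$ and $\partial H(U_k)\le U_k/(2\tau^2)+C$.*

*For $n\in\{0,1,2,4\}$, real $\lambda$ and $k\le l\le j$, the function $H=Q_{k,l}(h_{l,j}^ne^{\lambda x})$ is log-concave, with $\partial H\ge-c_1$ and $\partial H(U_k)\le c_1U_k$. Here $c_1$ depends only on $\Theta$ and a bound for $|\lambda|$.*

*Proof.* Each $g_k$ is log-concave, with $\partial g_k\ge-1/2$ and $\partial g_k(U_k)\le0$.

Let $H$ be log-concave, with $\partial H\ge-c$ and $\partial H(U')\le D$, where $U'\le U/q$. Then $MH$ is log-concave by Prékopa's theorem, and $\partial(MH)\ge-\varphi c$. Also
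$$\partial(MH)(U)=\varphi\sigma^{-2}(m-\varphi U),$$
where $m$ is the mean of $\Psi_H(M(U,\cdot))$. The mode of this law is at most $\max(U',\varphi U+\sigma^2D)$, and $m$ exceeds it by at most $\sigma$. Since $\varphi(1/q-\varphi)\le(1-\varphi^2)/2$,
$$\partial(MH)(U)\le\max\{U/(2\tau^2),\varphi D\}+\varphi/\sigma.\tag{A.1}$$
All claims follow by induction, forwards for $a_k$ and backwards for the others. The induction uses $U_{k\pm1}\le U_k/q$, $U_k\ge1$, $\max_\Theta\varphi/q<1$ and $\varphi\kappa+1/2=\kappa$. ∎

The predictor $\eta_l$ and the smoothing law $w_{l,j}\eta_l$ therefore have modes in $[-C,CU_l]$. Their log-second-derivatives are at most $-\tau^{-2}$. For each fixed $\lambda$, the mode bound gives
$$\eta_l(e^{\lambda|x|})+\eta_l(w_{l,j}e^{\lambda|x|})\le e^{CU_l}.\tag{A.2}$$

**Lemma A.2.** *For fixed $\lambda\ge0$,*
$$\chi_{l,j}(\lambda)\le e^{U_l^2/(2\tau^2)+CU_l},\qquad \eta_l(w_{l,j}^4)\le e^{CU_l^2},\qquad\eta_l(g_l)\ge e^{-U_l^2/(2\tau^2)-CU_l}.$$

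*Proof.* Drop the indices, and scale $a$ and $h$ so that $a(U)=h(U)=1$. Then
$$\chi(\lambda)=\nu(a)\,\nu(ah^2e^{\lambda|x|})/\nu(ah)^2 .$$
Put $d=\partial a(U)\in[-\kappa,U/(2\tau^2)+C]$. By convexity in $d$, $d^2\tau^2-dU\le CU$. The tangent bound for $\log a$ and the lower bounds on the slopes give
$$\nu(a)\le e^{d^2\tau^2/2-dU}\le e^{CU},\qquad\nu(ah)\ge e^{-2\kappa}\nu([U,U+1])\ge e^{-U^2/(2\tau^2)-CU}.$$
Taking $h\propto g_l$, and noting that $g_l(U)\ge e^{-(U+1)/2}$, proves the third claim.

On $\{x\le U\}$ we have $h\le e^{\kappa(U-x)}$. So (A.2) gives $\nu(ah^2e^{\lambda|x|};x\le U)\le\nu(ah)e^{CU}$, and this part of $\chi$ obeys the first bound.

On $\{x>U\}$, tangent bounds give $ah^2e^{\lambda|x|}\le e^{\lambda U}e^{b(x-U)}$, with $b=d+U/\tau^2+C$. Moreover
$$\nu(e^{b(x-U)})\le e^{d^2\tau^2/2-U^2/(2\tau^2)+CU}.$$
This part of $\chi$ is thus at most $\exp\{d^2\tau^2-dU+U^2/(2\tau^2)+CU\}$, which proves the first claim.

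The second claim follows from $a,h\le e^{CU|x-U|}$ and the lower bound on $\nu(ah)$. ∎

Define $P_{l,j}f=Q_{l,j}(g_jf)/h_{l,j}$.

**Lemma A.3.** *For admissible $f$, there is a $\lambda$ such that*
$$|P_{l,j}f(x)-\hat\eta_j(f)|\le C\varphi^{j-l}e^{\lambda(|x|+U_l+U_j)}.$$
*For Lipschitz $f$, the bound $C\varphi^{j-l}(|x|+U_l)$ holds.*

*Proof.* The kernel $P_{l,j}$ is a product of transitions $\Psi_H(M(x,\cdot))$ with $H$ log-concave. Raising $x$ by $d>0$ increases such a law in likelihood ratio order. After a shift back by $\varphi d$, the law has instead decreased, because $H(\cdot+\varphi d)/H$ decreases. So the quantile coupling contracts distances by the factor $\varphi$.

Couple the chain from $x$ with a chain $X'$ started from $w_{l,j}\eta_l$. Then $X_j'\sim\hat\eta_j$, and the two values of $f$ differ by at most
$$A\varphi^{j-l}|x-X_l'|\,e^{A|X_j'|+A|x-X_l'|}.$$
Apply the Cauchy–Schwarz inequality and (A.2). For Lipschitz $f$, omit the exponential and use $E|X_l'|\le CU_l$. ∎

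### A.2 The Particle Cloud

Let $R_k=\max_i|X_k^i|$, with $R_0=0$. Whatever ancestors are selected, $R_k\le\tau\sum_{j<k}\varphi^j\max_i|Z_{k-j}^i|$, where the $Z_k^i$ are the standard normal innovations. Jensen's inequality gives, for every record,
$$\mathbb E_ye^{R_k^2/C}\le2N,\qquad\text{and hence}\qquad\mathbb P_y(R_k>C_1s)\le N^{-8}\tag{A.3}$$
for some $C_1$. We also need a bound on the cloud that does not grow with $N$.

**Lemma A.4.** *Fix $\lambda_0\ge1$. There is a $b$ for which the following holds, when $L_0$ is large, $t>2L$ and the record is good. With $\mathbb P_y$-probability at least $1-N^{-4}$, some $r\in[t-2L,t-L)$ satisfies $U_r\le B$ and $\mu_r(e^{\lambda_0|x|})\le b$.*

*Proof.* Define
$$\alpha(\mu)=\log\Psi_{e^{-\kappa x}}(\mu)(e^{-\lambda_0x}),\qquad\alpha_k=\alpha(\mu_k)^+,\qquad\omega_k=\log^+\mu_k(e^{\lambda_0x}).$$
By association, $\mu_k(e^{-\lambda_0x})\le e^{\alpha_k}$. Write $\mathbb E_k$ for expectation given the data and the particles before time $k$.

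*Lower tail.* The function $g_ke^{-\kappa\varphi x}$ is $e^{-\kappa x}$ times an increasing function. Gaussian integration, association and Jensen's inequality give
$$\alpha(\mu_{k+1})\le C+\varphi\,\alpha(\eta_k^N).$$
Apply (3) with $G=e^{-\kappa x}$. Association gives $\mathbb E_ke^{\alpha(\eta_k^N)}\le e^{\alpha(\mu_k)}$. So $\alpha(\eta^N_k)-\alpha(\mu_k)$ has an exponential upper tail, and
$$\mathbb E_k\alpha_{k+1}^2\le\varphi\alpha_k^2+C.$$

*Upper tail.* The law $\mu_k$ is a mixture of laws $\mathcal N(m,\sigma^2)$. By Markov's inequality, $m\ge-\alpha_k-1$ with probability at least $1/2$. Hence
$$\mu_k((u,\infty))\ge e^{-C(u^2+\alpha_k^2)}\qquad(u\ge1).\tag{A.4}$$
In (3) with $G=g_k$, the density $g_k\psi(g_k)$ decreases on $(u_k,\infty)$. Association gives
$$\mathbb E_k\hat\eta^N_k(e^{\lambda_0x})\le e^{\lambda_0u_k}+\frac{\mu_k(e^{\lambda_0x})}{\mu_k((u_k,\infty))}.$$
Since $\omega_{k+1}\le C+\varphi\log^+\hat\eta_k^N(e^{\lambda_0x})$, Jensen's inequality yields
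$$\mathbb E_k\omega_{k+1}\le\varphi\omega_k+C(u_k^2+\alpha_k^2).$$

*Return times.* Let $W_k=\omega_k+C_2\alpha_k^2$ and $\varphi_1=(1+\varphi)/2$. For large $C_2$, $\mathbb E_kW_{k+1}\le\varphi_1W_k+Cu_k^2$. Since $\varphi_1<q^2$, iteration gives
$$\mathbb E_kW_r\le\varphi_1W_k+CU_r^2\quad(k<r),\qquad\mathbb E_yW_r\le CU_r^2.$$

A good record has at least $L/2$ times in $[t-2L,t-L)$ with $U_r\le B$. Along these times, while $W$ exceeds a large constant $b'$, its conditional mean contracts by the factor $(1+\varphi_1)/2$. So $W$ exceeds $b'$ at all of them with probability at most $Ce^{-cL}$, which is at most $N^{-4}$ for large $L_0$. Finally, $W_r\le b'$ bounds $\mu_r(e^{\lambda_0|x|})$. ∎

### A.3 Proof of Proposition 1

**Rough bounds.** By (A.2) and (A.3), for any event $\mathcal B$,
$$\mathbb E_y[\Delta_t^2;\mathcal B]\le\Lambda\{\mathbb P_y(\mathcal B)+N^{-4}\}.\tag{A.5}$$
With $\Lambda=e^{C(s+U_t)}$, the same holds for $\mathcal L_t$, because
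$$\mathcal L_t\le\log\eta_t(e^{-x/2})+(R_t+e^{u_t+R_t})/2 .$$
It also holds for the squared error in (iii). Indeed, each Gaussian component of $\mu_t$, once weighted by $g_t$, has its mode within $C(R_{t-1}+U_t)$ of zero. This proves the claims for arbitrary records.

**Restart.** If $t\le2L$, put $r=1$. Otherwise let $r$ be the first time supplied by Lemma A.4, with $\lambda_0=1+c_1B$. Here $c_1$ is the constant of Lemma A.1 for exponents in $[-2\lambda,2\lambda]$, with $\lambda$ from Lemma A.3. The event that no such time exists is covered by (A.5).

The event $\{r=k\}$ depends only on the data and the particles before time $k$, so we may condition on these. Let primes denote the exact predictors, filters and weights started from $\eta_r'=\mu_r$.

Suppose $t>2L$, and let $H=Q_{r,l}(h_{l,j}^ne^{\lambda'x})$ with $|\lambda'|\le2\lambda$. By Lemma A.1,
$$H(x)\le H(U_r)e^{c_1B|x-U_r|}\quad\text{for all }x,\qquad H(x)\ge H(U_r)e^{-c_1(x-U_r)}\quad\text{for }x\ge U_r.$$
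Both $\mu_r$ and $\eta_r$ are mixtures of laws $\mathcal N(m,\sigma^2)$, with bounded integrals of $e^{\lambda_0|x|}$. As in (A.4), each gives mass at least $c$ to $(U_r,\infty)$. By Markov's inequality, each gives mass at least $c/2$ to $(U_r,C)$.

Thus $\mu_r(H)$ and $\eta_r(H)$ are both within constant factors of $H(U_r)$. Since $\eta'_l(F)=\mu_r(Q_{r,l}F)/\mu_r(Q_{r,l}1)$, it follows that
$$\eta_l'\big((w_{l,j}')^ne^{\lambda'|x|}\big)\le C\eta_l\big(w_{l,j}^ne^{\lambda'|x|}\big)\qquad(n=1,2,4;\ 0\le\lambda'\le2\lambda).\tag{A.6}$$
For $t\le2L$ this is trivial.

Now $\hat\eta_j'(f)=\mu_r(w'_{r,j}P_{r,j}f)$. Lemma A.3, (A.2) and (A.6) give
$$|\hat\eta_j'(f)-\hat\eta_j(f)|\le C\varphi^{L-1}e^{\lambda U_j}\qquad(j=t-1,t).\tag{A.7}$$
The exponential factor is absent for Lipschitz $f$, and the left side is zero if $t\le2L$.

**Stopped martingales.** Put $Z_{r-1}=1$ and $Z_j=\prod_{i=r}^j\eta_i^N(g_i)/\eta_i'(g_i)$. Direct substitution shows that $\mathbb E[Z_{l-1}\mu_l(G)]=\eta_l'(G)$, and that the following sum telescopes:
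$$Z_j\hat\eta_j^N(F)-\hat\eta'_j(F)=\sum_{l=r}^jZ_{l-1}(\eta_l^N-\mu_l)(G_l),\qquad G_l=w'_{l,j}P_{l,j}F.\tag{A.8}$$

Let $S_j(F)$ be the right side with the $l$th term multiplied by $1\{Z_i\le2\text{ for all }i<l\}$. Its terms are martingale differences, and on each indicator $Z_{l-1}^n\le2^{n-1}Z_{l-1}$. Orthogonality gives the first bound below. The fourth moment bound for a sample mean and Minkowski's inequality give the second:
$$\mathbb ES_j(F)^2\le\frac2N\sum_l\eta_l'(G_l^2),\qquad\mathbb ES_j(F)^4\le\frac{CL^4}{N^2}\max_l\eta_l'(G_l^4).\tag{A.9}$$

Let $\mathcal G$ be the event that $|Z_j-1|\le1/2$ for all $r\le j\le t$. If $\mathcal G$ fails, then at the first failing $j$ all the indicators equal one, so $|S_j(1)|>1/2$. A union bound, (A.9), (A.6) and Lemma A.2 give $\mathbb P(\mathcal G^c)\le p$.

**Part (i).** Take $F=f-\hat\eta_t(f)$. On $\mathcal G$, (A.8) gives
$$|\Delta_t|\le2|\hat\eta_t'(F)|+2|S_t(F)|.$$
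By (A.7), the square of the first term is at most $\Lambda N^{-4}$ for large $L_0$. By (A.9), Lemma A.3 and (A.6), $\mathbb ES_t(F)^2\le CV/N$. On $\mathcal G^c$ use (A.5). This proves (i). The bound on $\Delta_t$ in (ii) follows from Lemma A.2, since $L^2\le e^{Cs}$.

**Part (iii).** Replace $\eta_t^N$ by $\mu_t$, in both $Z_t$ and the filter. This deletes the term $l=t$ from (A.8). The same argument then involves only the quantities $\chi_{l,j}$ with $l<t$, and Lemma A.2 gives (iii).

**The bound on $\mathcal L_t$.** If $\bar U>\tau s$, the rough bound suffices. Otherwise write
$$\mathcal L_t=\log\frac{\eta_t(g_t)}{\eta_t'(g_t)}+\log Z_{t-1}-\log Z_t .$$
The function $Mg_t$ is admissible, with a constant independent of $y_t$. Apply (A.7) to it with $j=t-1$, and use the last claim of Lemma A.2. For large $L_0$, the first term is $O(N^{-2})$.

On $\mathcal G$ we have $|\log Z_j-S_j(1)|\le S_j(1)^2$, and $S_j(1)$ has mean zero. Hence
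$$|\mathbb E[\log Z_j;\mathcal G]|\le\mathbb ES_j(1)^2+\{\mathbb ES_j(1)^2\,\mathbb P(\mathcal G^c)\}^{1/2}\le\frac CN\sum_{l\le i\text{ in }J}\chi_{l,i}(0).$$
Lemma A.2 and the rough bound on $\mathcal G^c$ complete the proof. ∎

### A.4 Proof of Lemma 1

We start with a bound that holds for every record with $z_t$ large. At $x=z_t-2\log z_t$, the log-density of $\hat\eta_t$ has slope at least $z_t^2/2-\kappa-1/2-z_t/\tau^2>0$. The mode bound and Jensen's inequality give
$$\hat\eta_t(f)\ge f(z_t-3\log z_t)\qquad\text{for rising }f.\tag{A.10}$$

The autocorrelations $\varrho_j$ of $\xi$ tend to zero. Choose $m\ge2$ so that $|\varrho_j|\le1/2$ for $j>m$, and $\varphi^{m-1}C_1\le\delta\tau/4$ on $\Theta$. Let $\mathcal E$ be the intersection of three independent events, in which only indices $j<t$ are used:

- $\xi_t\in[\zeta s,\zeta s+1]$.
- $v_t^2\in[1,2]$, and $|v_{t-j}|\le e^{-C_3s}$ for $1\le j\le m$.
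- $\xi_{t-j}-\varrho_j\xi_t\le C\sqrt{\log(j+1)}$ for $j\ge1$, and $\log v_{t-j}^2\le C\sqrt{\log(j+1)}$ for $j>m$.

Their probabilities are at least $N^{-\zeta^2/\tau_*^2}e^{-Cs}$, $e^{-Cs}$ and $1/2$. The last follows from a union bound when $C$ is large.

For large $C_3$, we have $z_{t-j}\le-C_1s$ for $1\le j\le m$. For every $j\ge1$, $u_{t-j}\le\zeta s/2+C\sqrt{\log(j+1)}$. Since $q>1/2$, this proves (i).

For (ii), consider a time $j\in[t-m,t-1]$ at which $R_j\le C_1s$. The weights $g_j(X_j^i)$ differ by a factor of at most $e^{Cs}$, so $\mu_{j+1}\le e^{Cs}\eta_j^NM$.

Iterate this inequality in expectation, on the event that these $R_j$ are all at most $C_1s$. The mean of $\eta_k^N$ on that event is at most $e^{Cs}$ times a mixture of Gaussian laws, with means at most $\delta\tau s/4$ and variances at most $\tau^2$. When $t\le m$, the iteration starts from $\nu$.

The expected number of particles above $(1+\delta)\tau s$ on that event is therefore at most $e^{Cs}N^{1-(1+3\delta/4)^2}$. Together with (A.3), this proves (ii).

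By (ii) and (A.3), $\mathbb E_y\hat\eta_t^N(f)\le f((1+\delta)\tau s)+o(1)$. The slope of $f$ is eventually bounded below by a positive constant, so (A.10) gives (iii). ∎

### A.5 Proof of Theorem 1

By (2), (1) and the Cauchy–Schwarz inequality, records that are not good contribute $O(N^{-2})$.

**Part (a).** We may assume that $\gamma'=\min(1,\gamma)-\varepsilon/2$ is positive. In Proposition 1(ii), use $\min(1,x)\le x^{\gamma'}$. We have $\gamma'/(2\tau^2)<1/(2\tau_*^2)$, with a gap that is uniform on $\Theta$. So (1) and a union bound over $J$ give the bound $CLe^{Cs}N^{-\gamma'}$, which proves the first claim.

If $\gamma>1$, Lemma A.2, (1) and Hölder's inequality give $\mathbb EV\le C_\theta$. Bound the minimum defining $p$ by a geometric mean with weights $1-\delta$ and $\delta$. For small $\delta$, (1) gives $\mathbb E[\Lambda p]\le N^{-1-\delta+o(1)}$. Proposition 1(i) proves the second claim.

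**Part (b).** Apply Lemma 1 with $\zeta=(1+2\delta)\tau$ and $\delta$ small. Jensen's inequality gives $\mathbb E\Delta_t^2\ge\mathbb P(\mathcal E)$.

The final display of the theorem also needs $\mathbb E\Delta_1^2\ge c/N$. This follows from the central limit theorem for self-normalized importance sampling and Fatou's lemma.

**Part (c).** We first show that, for some $\delta>0$,
$$\mathbb E\big[\chi_{l,j}(\delta)e^{\delta(U_l+U_i)}\big]\le C\qquad(l\le j\le t,\ i\le t).\tag{A.11}$$

Condition on $y_{1:l-1}$. Let $\eta$ be the density of $\eta_l$, let $m$ be its mode, and put $D=|x-m|$ and $w=w_{l,j}$. Since $\eta_l$ is a mixture of laws $\mathcal N(\cdot,\sigma^2)$,
$$-\sigma^{-2}\le(\log\eta)''\le-\tau^{-2}.$$
Together with $\partial h_{l,j}\ge-\kappa$, this gives
$$w(x)\le e^\kappa/\eta_l([x,x+1])\le e^{C(1+D^2)}.\tag{A.12}$$

For fixed $x$, $w(x)$ is the likelihood ratio of $y_{l:j}$ given $x_l=x$, against its predictive law. By data processing, its second moment can only increase if $y_{l:j}$ is replaced by $(z_l,x_{l+1})$.

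Let $n(e,v)\propto\exp\{e/2-\exp(e)/2-v^2/(2\sigma^2)\}$ be the density of $(z_l-x_l,\,x_{l+1}-\varphi x_l)$. Then
$$\mathbb E[w(x)^2\mid y_{1:l-1}]\le\iint\frac{n(e,v)^2}{\int\eta(x-d)\,n(e+d,v+\varphi d)\,dd}\,de\,dv .$$

Restrict the inner integral to $d\in[1/4,1/2]$ if $x\ge m$, and to $d\in[-1/2,-1/4]$ otherwise. On this range, $\eta(x-d)\ge c\,\eta(x)e^{D/(4\tau^2)}$. Moreover,
$$\sup_{|d|\le1/2}\iint\frac{n(e,v)^2}{n(e+d,v+\varphi d)}\,de\,dv<\infty,$$
because $\exp(1/2)<2$. Jensen's inequality in $d$ now gives
$$\eta(x)\,\mathbb E[w(x)^2\mid y_{1:l-1}]\le Ce^{-D/(4\tau^2)}.$$
So $\mathbb E\,\eta_l(w^2e^{\delta_0D})\le C$ for $\delta_0=1/(8\tau^2)$.

Since $|m|\le CU_l$, we have $|x|+U_l+U_i\le D+S$, where $S=C(U_l+U_i)$. Take $\delta\le\delta_0/2$, and split according to whether $\delta S\le\delta_0D/2$. Using (A.12) and $\eta_l(w)=1$,
$$\eta_l(w^2e^{\delta(D+S)})\le\eta_l(w^2e^{\delta_0D})+e^{C(1+\delta^2S^2)}.$$
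For small $\delta$, (1) proves (A.11).

Now take $2\lambda=\delta$ in Proposition 1(i). Then $\mathbb EV\le C$ by (A.11). To bound $\mathbb E[\Lambda p]$, fix a small $\delta_1>0$.

On $\{\bar U\le\delta_1s\}$, the second bound defining $p$ gives $\Lambda p\le CN^{-3/2}$. On the complement, the first bound gives
$$\Lambda p\le\frac{Cs^2e^{-\delta\delta_1s}}N\sum_{l\le j\text{ in }J}\ \sum_{i\in J}\chi_{l,j}(0)e^{\delta U_i}.$$
By (A.11), the right side has mean at most $Cs^2L^3e^{-\delta\delta_1s}/N=O(1/N)$. ∎

### A.6 Proof of Theorem 2

**Part (a).** With probability at least $e^{-Cs}$, we have $z_t\ge3C_1s$ for every $\theta\in\Theta$. On this event, (A.10) gives $\hat\eta_t(f)\ge f(2C_1s)$, while (A.3) gives $\mathbb E_y\hat\eta_t^N(f)\le f(C_1s)+o(1)$. Every filter therefore has bias at most $-1$ for large $N$, and so does the swarm.

**Part (b).** For good records with $\bar U\le\tau s/2$, Proposition 1(ii) gives the bound $N^{-3/4}e^{Cs}$. The remaining records have probability at most $CLe^{-cs}$, by (2) and $\mathbb Ee^{cU_k}\le C$. On them, use $\Lambda=C(s+U_t)^2$ and the Cauchy–Schwarz inequality.

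**Part (c).** Fix a small $\epsilon>0$. Consider the event that $\max_{j<t}q^{t-j}u_j\le C$, $|\xi_t|\le C$ and $\log v_t^2\in[s/\epsilon,s/\epsilon+1]$. It has probability at least $e^{-C_\epsilon s}$.

The law $\Psi_{g_k}(M(x,\cdot))$ has its mode in $[\varphi x-\sigma^2/2,\max(\varphi x,z_k)]$. By the mode bound, the proof of (A.3) applies on this event to $R_{t-1}$ for the locally optimal filter, with constants free of $\epsilon$.

Write $z=z_t$. Consider a density proportional to $g_tH$, where $H$ is log-concave and
$$\partial H=-(1+O(\epsilon))\,z/v^2\quad\text{on }[z-3\log z,z],$$
with $v\in\{\sigma,\tau\}$. Its mode is $z-\log(2z/v^2)+O(\epsilon)$. Within distance one of the mode, its log-second-derivative is at most $-cz$. By log-concavity, its mean differs from its mode by $o(1)$.

The exact filter has this form with $v=\tau$. Indeed, Lemma A.1 applied to the past data bounds $|\partial a_t|$ by a constant on that interval. When $R_{t-1}\le C_1s$, every proposal at time $t$ has this form with $v=\sigma$.

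The weights at time $t$ depend only on the parents. So the conditional mean of the estimate is a weighted average of the proposal means. For $f_\theta^{\log}$, this gives
$$\mathbb E_y\Delta_t=-\varphi\log(\tau^2/\sigma^2)+O(\epsilon)+o(1).$$
For small $\epsilon$ and large $N$, this is at most $-c$ uniformly on $\Theta$. Both lower bounds follow. ∎
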